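# On a direct proof of the Dietrich–Hoffman greedy theorem

Claude

*Autonomous unpublished manuscript*

*A theorem of Dietrich and Hoffman says that a greedy algorithm solves every feasible linear program given by a submodular cost and a suitable modular, consecutive family of sets on a finite lattice or pseudolattice. We prove it by a single substitution and induction, without using the existence of an optimum solution, an extremal choice of solution, or duality. The proof needs only a weak consequence of consecutivity and of the hypothesis relating inclusion to order. For modular families on lattices, this consequence is also necessary if the algorithm is to succeed for all submodular costs and all feasible right-hand sides.*

## 1. Introduction

A *greedy algorithm* for a linear program visits the variables one at a time and makes each as large as the earlier choices allow. Two classical cases in which this gives an optimum are transportation problems with Monge costs [1, 2] and the programs associated with polymatroids [3]. Queyranne, Spieksma, and Tardella [4] joined the two cases. Faigle and Kern [5, 6] and Fujishige [7] studied related programs on the antichains of a partially ordered set. Dietrich and Hoffman [8] then found a common generalization, stated for lattices as their Theorem 1 and for pseudolattices as their Theorem 4. That result is our subject.

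There are two usual ways to prove such a theorem. The first, followed in [8], is *uncrossing*: one takes an optimum solution that is extremal in some further respect, and reaches a contradiction by moving a little weight from two incomparable elements to their join and meet. (See [9] for the lattice of all subsets.) The second is to construct a solution of the dual program, as in [3–6]. Later work has brought out more structure. Faigle and Peis [10] showed that the ordered sets in question are distributive lattices and solved the dual greedily, and Fujishige and Peis [11] reduced lattice polyhedra with modular columns to submodular flows.

Our aim is a proof that needs none of this apparatus. We start from an arbitrary solution and rewrite it, in one step, as the first greedy assignment plus a solution of the remaining problem, at no greater cost. The new solution may have a negative coordinate, but only at the greatest remaining element. If the induction hypothesis permits that one negative coordinate, nothing has to be repaired, and feasibility and optimality are proved together.

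Section 2 gives the definitions and Section 3 the proof. Section 4 compares it with earlier arguments, and Section 5 examines the hypothesis that it isolates.

## 2. Definitions; the greedy algorithm

All ordered sets are finite. A *pseudolattice* is a nonempty partially ordered set $L$ with operations $\vee$ and $\wedge$ such that $a\wedge b\le a,b\le a\vee b$, and such that $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$ when $a$ and $b$ are comparable. Every lattice is a pseudolattice. Every pseudolattice has a greatest element $M$ and a least element $m$.

Let $U$ be a finite set, and let $f:L\to 2^U$ and $r:L\to\mathbb R$. We identify each set $f(a)$ with its $(0,1)$ incidence vector. The hypotheses of [8] are that, for all $a,b,c\in L$,

$$f(a\vee b)+f(a\wedge b)=f(a)+f(b), \tag{1}$$

$$r(a\vee b)+r(a\wedge b)\le r(a)+r(b), \tag{2}$$

$$f(a)=\emptyset \ \text{ implies }\ a=m \text{ and } r(m)=0, \tag{3}$$

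$$f(a)\supseteq f(b)\ \text{ implies }\ a\ge b, \tag{4}$$

$$a<b<c\ \text{ implies }\ f(a)\cap f(c)\subseteq f(b). \tag{5}$$

Conditions (1), (2), and (5) are *modularity*, *submodularity*, and *consecutivity*. Condition (4) combines two assumptions of [8]: that $f$ is one-to-one, and that strict inclusion implies strict order.

Given a nonnegative vector $d\in\mathbb R^U$, the problem is

$$\text{minimize }\ r\cdot x=\sum_{a\in L}x(a)\,r(a)\quad\text{subject to}\quad \sum_{a\in L}x(a)\,f(a)=d,\quad x\ge 0. \tag{6}$$

The greedy algorithm $GL$ starts from $g=0$. It chooses $u\in f(M)$ with $d(u)$ least, sets $g(M)=d(u)$, and repeats with $L$ and $d$ replaced by

$$L'=\{a\in L: u\notin f(a)\},\qquad d'=d-d(u)f(M). \tag{7}$$

It stops when no element remains, or when the set of the greatest remaining element is empty. (Stopping also when $d=0$, as in [8], gives the same $g$.) The choice of $u$ makes $d'\ge0$. By (1), $L'$ is closed under $\vee$ and $\wedge$, so it is a pseudolattice unless it is empty.

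## 3. One substitution

**Theorem 1** (Dietrich and Hoffman [8])

*Let $L$ be a pseudolattice, let (1)–(5) hold, and let (6) be feasible. Then, however ties are broken, the output $g$ of $GL$ is an optimum solution of (6).*

We use (4) and (5) only through the following consequence:

$$\text{if } s<t,\text{ then some } v\in f(t) \text{ lies in no } f(b) \text{ with } b\le s. \tag{8}$$

Indeed, (4) provides $v\in f(t)\setminus f(s)$, and (5) keeps $v$ out of $f(b)$ for $b<s$. Note that (1)–(3) and (8) pass from $L$ to $L'$.

**Proof**

We may assume that $f(m)=\emptyset$. Otherwise adjoin a new least element with empty set and cost $0$, which affects neither the hypotheses, the problem, nor the values assigned by $GL$. We prove by induction on $|L|$ that, for $d\ge0$,

$$\text{if }\sum_{a\in L} x(a)f(a)=d\ \text{ and }\ x(a)\ge0\text{ for all }a\ne M,\ \text{ then } g \text{ is feasible and } r\cdot g\le r\cdot x. \tag{9}$$

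Applied to each feasible $x$, this gives the theorem.

If $L=\{m\}$, then $d=0$ and both costs are $0$. Otherwise, let $u$, $L'$, and $d'$ come from the first step of $GL$. Since $m\in L'$, there is a greatest element $c$ of $L'$. Let $D=\{a\in L\setminus L': x(a)\neq0\}$, so that $\sum_{a\in D}x(a)=d(u)$. We claim that

$$a\vee c=M\quad\text{for all } a\in D. \tag{10}$$

If $a\vee c<M$, then (8) gives $v\in f(M)$ lying neither in $f(a)$ nor in any $f(b)$ with $b\in L'$. So $d(u)-d(v)$ is the sum of $x(b)$ over those $b$ whose sets contain $u$ but not $v$. These $b$ include $a$ and exclude $M$. Hence $d(u)>d(v)$, contrary to the choice of $u$.

By (1), (2), and (10), every $a\in D$ satisfies

$$f(a)=f(M)+f(a\wedge c)-f(c), \tag{11a}$$

$$r(a)\ge r(M)+r(a\wedge c)-r(c). \tag{11b}$$

Coordinate $u$ of (11a) shows that $a\wedge c\in L'$. Form $x'$ from the restriction of $x$ to $L'$ by adding $x(a)$ at $a\wedge c$ for each $a\in D$, and subtracting $d(u)$ at $c$. Because $M\wedge c=c$, only the coordinate $x'(c)$ can be negative.

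Now substitute (11a) and (11b) in the terms $a\in D$ of $\sum x(a)f(a)$ and $r\cdot x$. The sign of $x(M)$ does not matter, since (11b) is an equality for $a=M$. We obtain

$$d=d(u)f(M)+\sum_{b\in L'}x'(b)f(b),\qquad r\cdot x\ge d(u)r(M)+r\cdot x'.$$

Thus (9) applies to $L'$, $d'$, and $x'$: the output $g'$ of the remaining steps of $GL$ is feasible for $d'$, and $r\cdot g'\le r\cdot x'$. Since $g$ consists of $g'$, the value $d(u)$ at $M$, and zeros, $g$ is feasible for $d$ and $r\cdot g\le r\cdot x$. $\square$

The negative coordinate does occur. Let $L$ consist of the subsets of $\{1,2,3\}$, with $f(a)=a$, and let $x$ be $1$ on each singleton and $0$ elsewhere. If $u=1$, then $c=\{2,3\}$, and $x'$ takes the values $1,1,1,-1$ on $\emptyset,\{2\},\{3\},\{2,3\}$. The next step of the induction cancels the $-1$.

Observe also that (9) says more than the theorem. For $d\ge0$, deleting the constraint $x(M)\ge0$ from (6) changes neither whether the problem is feasible nor its optimum value.

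## 4. Comparison with earlier proofs

The proof in [8] is not long, so the saving lies chiefly in what the argument requires. That proof begins with the existence of an optimum solution. It then maximizes $x(M)$ among optimum solutions, selects a maximal element $a$ of the support below $M$, produces an element $b$ of the support incomparable with $a$, and uncrosses the two by a small amount. When $a\vee b\ne M$, the larger element appears in the support of a different solution, so the choice of $a$ must be understood to range over all the selected optima at once.

These choices are needed because a step that preserves nonnegativity can use only two elements already carrying weight, and so may make only partial progress. The substitution (11) uncrosses every element of $D$ with the same element $c$, whether or not $c$ carries weight, and always reaches $M$. No partner has to be found, and no extremal solution or termination argument is required. The existence of an optimum becomes a conclusion.

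A proof by duality must construct a dual vector and verify its constraints. It must also show separately that $g$ satisfies the equations of (6), which is not automatic here. Both tasks are absorbed in (9), and no structure theorem such as that of [10] is used.

The ingredients have precedents. Inequality (11b) is the one by which the dual greedy vector of Edmonds [3] is shown to be feasible; a version for lattices appears in Lemmas 3 and 5 of Peis, Verschae, and Wierz [12]. For the lattice of all subsets, a multiplier of unrestricted sign on the greatest element is familiar from optimization over base polyhedra [13]. Mizutani [14, Lemma 3.3] proves an inequality for submodular functions on modular lattices by an induction that moves the weight of each element to its join with a fixed element. What we add is the use of (9) as the induction hypothesis, which lets (10) and (11) carry the whole proof. We have not seen this elsewhere, though our account of [10] and [11] rests on their stated results and not on a comparison with their proofs.

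## 5. Weakening consecutivity

Examples in [8] show that neither (4) nor (5) can simply be omitted. For lattices, (8) turns out to be exactly what is needed in their place.

**Theorem 2**

*Let $L$ be a lattice, and let $f$ satisfy (1), with $f(a)\ne\emptyset$ for $a\ne m$. Then (8) holds if and only if $GL$ produces an optimum solution for every $r$ satisfying (2) and (3) and every $d$ for which (6) is feasible.*

**Proof**

The proof of Theorem 1 shows that (8) is sufficient. Suppose that (8) fails for some $s<t$. Put

$$d=\sum_{b\le s}f(b),\qquad r(a)=\begin{cases}0&\text{if } a\le s,\\ 1&\text{otherwise.}\end{cases}$$

The elements $a\le s$ form a set closed downward and under joins, so $r$ satisfies (2) and (3). Problem (6) is feasible with optimum value $0$, and $d$ is positive throughout the nonempty set $f(t)$.

As long as $GL$ assigns only zeros, $d$ is unchanged and each chosen $u$ has $d(u)=0$, so $t$ is not deleted. The algorithm cannot stop while $t$ remains. It therefore assigns a first positive value, and does so to an element $a\ge t$. Since $r(a)=1$, we have $r\cdot g>0$, and $g$ is not an optimum solution. $\square$

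Conditions (1) and (8) still imply (4). If $f(a)\supseteq f(b)$, then $f(a\vee b)\subseteq f(a)$ by (1), so $a\vee b=a$ by (8). They do not imply (5), as is shown by the three-element chain whose sets, in increasing order, are $\{1\},\{2\},\{1,3\}$. Thus the argument of Section 3 covers strictly more programs than Theorem 1 states.

## 6. Some questions

1. Condition (8) is sufficient for pseudolattices, but the proof of its necessity uses the fact that $a\vee b$ is the least upper bound. What is the exact condition when $a\vee b$ is only a designated upper bound?
2. The substitution (11a) depends on equality in (1). Is there a similar induction for programs with inequality constraints whose columns are only submodular or supermodular, such as those in [15]?
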